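# A Short Proof of Optimality for the Extremal Mechanism of Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise maximal leakage (PML) limits the factor by which a released outcome can raise the probability of any value of a secret. Grosse, Saeidian and Oechtering showed that, for every prior, one explicit mechanism maximizes all sub-convex utilities in the high-privacy regime. Their proof bounds the output alphabet and then classifies the vertices of a polytope of matrices. We replace this argument by one identity. The slacks in the PML constraints of any feasible mechanism, divided by $e^\varepsilon-1$, form a stochastic matrix, and applying that matrix to the output of the extremal mechanism reproduces the given mechanism. The proof takes a few lines, invokes no outside result, and covers every utility that obeys data processing. We also give short proofs of the other four theorems of their paper: the binary mechanism, the mechanism for uniform priors, the linear program and the cardinality bound.

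## I. Introduction

A user who does not trust a data collector can randomize her data before handing it over. The randomization should meet a stated privacy guarantee and otherwise lose as little information as possible. For local differential privacy (LDP), Kairouz, Oh and Viswanath [1] studied this problem for utilities that are sums of sub-linear functions. These utilities, called *sub-convex* in [2], include mutual information and $f$-divergences.

Grosse, Saeidian and Oechtering [2] treated the same problem for *pointwise maximal leakage* (PML), a privacy measure introduced by Saeidian et al. [3]. The central result of [2] is its Theorem 3, which gives a closed-form optimal mechanism for every finite input alphabet and every prior, provided that the privacy parameter lies in the *high-privacy regime*. The argument for this theorem is used again in [2] to derive a linear program, and later work refers to the mechanism as the *PML-extremal mechanism* [4].

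The proof in [2] is considerably longer than the statement suggests. It rests on a cardinality bound, on a description of the feasible set as a polytope, and on a bound for the number of zeros in a column. Five further lemmas count the active constraints at a vertex and show that vertices with few outputs arise by merging columns of vertices with more outputs. We show that all of these steps can be dropped.

### A. Overview and Contributions

Let $\pi$ be the prior and let $c=e^\varepsilon>1$. The extremal mechanism can be written as $P^*=c\mathbf 1\pi^T-(c-1)I$. If $Q$ is any mechanism and $q$ is its output distribution, then

$$
Q=P^*W,\qquad\text{where}\qquad W=\frac{c\mathbf 1q^T-Q}{c-1}.
$$

The rows of $W$ sum to one, and the PML constraint on $Q$ says exactly that $W\ge0$. Hence every feasible mechanism is a post-processing of $P^*$. The paper contains the following.

- **A direct proof of the high-privacy theorem.** We prove [2, Theorem 3] for all priors, all sub-convex utilities and competing mechanisms with any number of outputs.
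- **A parametrization of the optimization region.** In the high-privacy regime, the $\varepsilon$-PML mechanisms are precisely the post-processings of $P^*$.
- **Short proofs of the remaining theorems.** The slack construction also settles the binary case. The linear program, the cardinality bound and the uniform case follow from a standard splitting argument. We claim no novelty for that argument, and include it so that all five theorems of [2] are proved here.

### B. Other Related Works

The comparison of channels through post-processing is due to Blackwell [5]. For LDP with binary inputs, a mechanism that dominates all others in this order appears in [1].

We know of no written proof of [2, Theorem 3] other than the original. The closest alternative is the general method of extreme posteriors. Xu and Zhao [6, Proposition 1] show that, under a convex constraint on posteriors, the undominated posterior distributions are those supported on extreme points. Nam, Park and Lee [7] develop a version of this method for LDP. In a different privacy model, Ercan [8, Section 28.4.2] shows that a greatest private channel exists exactly when the admissible posteriors form a simplex. Liu [9] describes post-processing by barycentric weights in such a simplex.

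To obtain the high-privacy theorem by that method, one passes to posteriors, determines the vertices of their polytope, splits each posterior into vertices, and uses affine independence to identify the resulting mechanism. Our proof needs none of these steps, because the post-processing is written down and checked by one multiplication. Remark 2 relates the two arguments.

The form of our identity is modeled on Doeblin's decomposition. A channel with $Q\ge\alpha\mathbf 1\nu^T$, for a distribution $\nu$ and $0\le\alpha<1$, equals $\alpha\mathbf 1\nu^T+(1-\alpha)W$ for some channel $W$. It is therefore a degraded erasure channel (see [10]). We use the same algebra with $\alpha=e^\varepsilon>1$ and with the inequality reversed.

### C. Outline of the Paper

Section II fixes the definitions. Section III states the design problem and proves the factorization. Section IV deduces the main theorem and states the remaining results, whose proofs are in the Appendix. Section V concludes. The entire proof of the main theorem is in Sections III-B and IV-A.

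## II. Preliminaries

### A. Notation

The secret $X$ takes values in $[N]=\{1,\dots,N\}$, where $N\ge2$. Its distribution is the column vector $\pi$, with $\pi_1\ge\dots\ge\pi_N>0$. We write $\mathbf 1$ for the all-ones vector and $I$ for the identity matrix. Inequalities between matrices are entrywise. A matrix is *stochastic* if it is non-negative and each row sums to one.

A *mechanism* is a stochastic $N\times M$ matrix $Q$, where $M$ is any positive integer and $Q_{ij}=\mathbb P[Y=j\mid X=i]$. Its $j$th column is $Q_j$, and its output distribution $q$ is given by $q^T=\pi^TQ$. Throughout, $\varepsilon\ge0$ and $c=e^\varepsilon$.

### B. Pointwise Maximal Leakage

On finite alphabets, the operational definitions of PML in [3] reduce to the following formula, which we take as the definition.

**Definition 1** (PML, [3]). The leakage to an outcome $j$ with $q_j>0$ is $\ell(X\to j)=\log\max_i (Q_{ij}/q_j)$. A mechanism satisfies *$\varepsilon$-PML* if $\ell(X\to j)\le\varepsilon$ for all such $j$.

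A column with $q_j=0$ is zero, since $\pi$ has full support. Thus $\varepsilon$-PML is equivalent to

$$
Q\le c\mathbf 1q^T. \tag{1}
$$

Following [2], put $\varepsilon_k=-\log(\pi_1+\dots+\pi_{N-k})$ for $0\le k\le N-1$, and $\varepsilon_{\max}=-\log\pi_N$. The interval $[\varepsilon_{k-1},\varepsilon_k)$ is the *$k$th privacy region*. The first region, $[0,\varepsilon_1)$, is the *high-privacy regime*.

## III. The Privacy-Utility Tradeoff Problem

### A. The Mechanism Design Problem

**Definition 2** (Sub-convex utility, [1], [2]). A utility $U$ is *sub-convex* if $U(Q)=\sum_j\mu(Q_j)$ for a function $\mu:\mathbb R_+^N\to\mathbb R_+$ such that

$$
\mu(tu)=t\mu(u),\qquad \mu(u+v)\le\mu(u)+\mu(v)
$$

for all $t\ge0$ and $u,v\in\mathbb R_+^N$.

Let $\mathcal M(\varepsilon)$ be the set of mechanisms satisfying (1), with no bound on the number of outputs. A mechanism in $\mathcal M(\varepsilon)$ is *optimal* if it attains

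$$
U^*(\varepsilon)=\sup_{Q\in\mathcal M(\varepsilon)}U(Q).
$$

### B. Characterization of the Optimization Region

Define the $N\times N$ matrix

$$
P^*=c\mathbf 1\pi^T-(c-1)I. \tag{2}
$$

**Proposition 1.** If $0\le\varepsilon\le\varepsilon_1$, then

$$
\mathcal M(\varepsilon)=\{P^*W:\ W\text{ is a stochastic matrix with }N\text{ rows}\}.
$$

*Proof.* The rows of $P^*$ sum to $c-(c-1)=1$. Its off-diagonal entries are positive, and its diagonal entries $1-c(1-\pi_i)$ are non-negative because $\varepsilon\le\varepsilon_1$ means $c(1-\pi_N)\le1$. So $P^*$ is stochastic. By (2), we also have $\pi^TP^*=\pi^T$ and $P^*\le c\mathbf 1\pi^T$. For stochastic $W$, the mechanism $P^*W$ therefore has output distribution $\pi^TW$ and satisfies $P^*W\le c\mathbf 1\pi^TW$, which is (1).

Conversely, let $Q\in\mathcal M(\varepsilon)$. If $c>1$, put

$$
W=\frac{c\mathbf 1q^T-Q}{c-1}. \tag{3}
$$

Then $W\ge0$ by (1), each row of $W$ sums to one, and $\pi^TW=(cq^T-q^T)/(c-1)=q^T$. Hence

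$$
P^*W=c\mathbf 1q^T-(c-1)W=Q.
$$

If $c=1$, the two sides of (1) have the same row sums and so are equal. Then $Q=\mathbf 1\pi^TQ=P^*Q$, and we take $W=Q$. ∎

## IV. Optimal Privacy Mechanisms

We first deduce the main theorem and then turn to the results that reach beyond the high-privacy regime.

### A. Optimal Mechanism in the High-Privacy Regime

**Theorem 1** ([2, Theorem 3]). Let $0\le\varepsilon\le\varepsilon_1$. The mechanism

$$
P^*_{ij}=\begin{cases}1-e^\varepsilon(1-\pi_i)&\text{if } i=j,\\ e^\varepsilon\pi_j&\text{if } i\ne j\end{cases}
$$

is optimal for every sub-convex utility.

*Proof.* This is the matrix (2). By Proposition 1, it belongs to $\mathcal M(\varepsilon)$, and every $Q\in\mathcal M(\varepsilon)$ equals $P^*W$ for a stochastic $W$. Sub-linearity of $\mu$ gives

$$
U(Q)=\sum_j\mu\Big(\sum_iW_{ij}P^*_i\Big)\le\sum_i\Big(\sum_jW_{ij}\Big)\mu(P^*_i)=U(P^*). \tag{4}
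$$

∎

**Remark 1.** Sub-convexity enters only through the data processing inequality (4). Hence $P^*$ maximizes every utility that cannot increase under post-processing, whether or not it is convex or a sum over outputs. For instance, $P^*$ minimizes the Bayes risk and the minimax risk in every decision problem about $X$. The theorem also includes the endpoint $\varepsilon=\varepsilon_1$, which the statement in [2] leaves out.

**Example 1.** Take $\pi=(2/5,1/5,1/5,1/5)^T$ and $c=9/8$, the parameters of [2, Example 1]. The mechanism $Q$ below has $q=(1/2,1/2)^T$ and largest entry $9/16$, so it satisfies (1). Formula (3) gives $W_{ij}=9/2-8Q_{ij}$, and indeed

$$
\underbrace{\frac1{16}\begin{bmatrix}9&7\\8&8\\7&9\\7&9\end{bmatrix}}_{Q}
=\underbrace{\frac1{40}\begin{bmatrix}13&9&9&9\\18&4&9&9\\18&9&4&9\\18&9&9&4\end{bmatrix}}_{P^*}\;
\underbrace{\begin{bmatrix}0&1\\ 1/2&1/2\\1&0\\1&0\end{bmatrix}}_{W}.
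$$

**Remark 2** (Interpretation). Let $c>1$. PML caps the posterior probability of each symbol $i$ at $c\pi_i$. The caps sum to $c$, so every admissible posterior falls short of them by a total of $c-1$. Output $i$ of $P^*$ places the whole shortfall on symbol $i$. Output $j$ of a general mechanism places the fraction $\pi_iW_{ij}/q_j$ of it on symbol $i$. These fractions are the barycentric weights that the geometric method of Section I-B would produce.

### B. Optimal Binary Mechanism

For a binary secret, the slack construction continues to work up to $\varepsilon_{\max}$.

**Theorem 2** ([2, Theorem 2]). Let $N=2$ and $0\le\varepsilon\le\varepsilon_{\max}$. The following mechanism is optimal for every sub-convex utility:

$$
\begin{bmatrix}c\pi_2&1-c\pi_2\\1-c\pi_1&c\pi_1\end{bmatrix}\ \text{ if }c\pi_1<1,
\qquad
\begin{bmatrix}\frac{c-1}{c\pi_1}&\frac{1-c\pi_2}{c\pi_1}\\0&1\end{bmatrix}\ \text{ if }c\pi_1\ge1.
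$$

See Appendix A for the proof.

### C. General Optimal Mechanisms via a Linear Program

If $Q\in\mathcal M(\varepsilon)$ and $q_j>0$, then the *lift vector* $Q_j/q_j$ lies in the polytope

$$
V=\{\lambda\in[0,c]^N:\ \pi^T\lambda=1\}.
$$

Let $V^*$ consist of the points of $V$ that have at most one coordinate in the open interval $(0,c)$. This set is finite, since any $N-1$ coordinates of a point of $V$ determine the remaining one.

**Theorem 3** ([2, Theorems 1 and 5]). The set $V^*$ is the vertex set of $V$. For every $\varepsilon\ge0$ and every sub-convex utility,

$$
U^*(\varepsilon)=\max\Big\{\sum_{v\in V^*}w_v\,\mu(v):\ w\ge0,\ \sum_{v\in V^*}w_v\,v=\mathbf 1\Big\}. \tag{5}
$$

For each maximizer $w$, the matrix with columns $w_vv$ is an optimal mechanism. Some maximizer has at most $N$ non-zero entries, so $N$ outputs suffice.

See Appendix B for the proof.

**Remark 3.** The program (5) is the one in [2] with two redundant conditions removed. The condition $\sum_vw_v=1$ follows on multiplying the equality constraint by $\pi^T$. The condition $\sum_{i:\lambda_i>0}\pi_i\ge1/c$ on lift vectors follows from $\pi^T\lambda=1$ and $\lambda\le c\mathbf 1$. Permutation symmetry of $\mu$, which is assumed in [2, Theorem 5], is not needed.

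### D. Optimal Mechanisms for Uniform Priors

When the prior and the utility are both symmetric, the objective in (5) is constant on the feasible set. This yields the last closed form.

**Theorem 4** ([2, Theorem 4]). Let $\pi$ be uniform, let $\varepsilon$ lie in the $k$th privacy region, where $k\in[N-1]$, and let $\mu$ be invariant under permutations of coordinates. Then the $N\times N$ mechanism

$$
C_{ij}=\begin{cases}c/N&\text{if }(i-j)\bmod N\in\{1,\dots,N-k\},\\ 1-(N-k)c/N&\text{if }i=j,\\0&\text{otherwise}\end{cases}
$$

is optimal.

See Appendix C for the proof.

## V. Conclusions

In the high-privacy regime, the slack that a mechanism leaves in its PML constraints is itself a channel, and that channel simulates the mechanism from the output of $P^*$. This proves the optimality theorem of [2] without a cardinality bound or an analysis of extreme points. It also explains why the optimizer does not depend on the utility: a recipient of the output of $P^*$ can simulate any other admissible mechanism without access to the secret.

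## Appendix

### A. Proof of Theorem 2

If $c\pi_1<1$, then $\varepsilon<\varepsilon_1$, and the stated matrix is $P^*$ with its columns exchanged. Exchanging columns changes neither feasibility nor utility, so Theorem 1 applies.

Now let $c\pi_1\ge1$. Then $c>1$, and $c\pi_2\le1$ because $\varepsilon\le\varepsilon_{\max}$. Call the stated matrix $B$ and write its first row as $(\beta,1-\beta)$, where

$$
\beta=\frac{c-1}{c\pi_1}>0,\qquad 1-\beta=\frac{1-c\pi_2}{c\pi_1}\ge0.
$$

The output distribution of $B$ is $((c-1)/c,\,1/c)$. Its first column is bounded by $c-1$ and its second by $1$, so $B$ satisfies (1).

Let $Q\in\mathcal M(\varepsilon)$. The constraint $Q_{2j}\le c(\pi_1Q_{1j}+\pi_2Q_{2j})$ rearranges to $(1-\beta)Q_{2j}\le Q_{1j}$. Hence

$$
W_{1j}=\frac{Q_{1j}-(1-\beta)Q_{2j}}{\beta},\qquad W_{2j}=Q_{2j}
$$

defines a stochastic matrix, and $BW=Q$. The calculation (4), with $B$ in place of $P^*$, gives $U(Q)\le U(B)$. ∎

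### B. Proof of Theorem 3

*Splitting.* We first show that every $\lambda\in V$ is a convex combination of points of $V^*$. We use induction on the number of coordinates in $(0,c)$, with the two-coordinate step familiar from pivotal sampling [11]. If there is at most one such coordinate, then $\lambda\in V^*$. Otherwise, let $a\ne b$ be two of them, with unit vectors $\mathbf e_a,\mathbf e_b$. The line $\lambda+t(\mathbf e_a/\pi_a-\mathbf e_b/\pi_b)$ meets $V$ in a segment, and $\lambda$ lies strictly between its endpoints. Each endpoint has fewer coordinates in $(0,c)$, which completes the induction.

This also shows that every vertex of $V$ lies in $V^*$. Conversely, suppose $v\in V^*$ is the midpoint of two points of $V$. Both points agree with $v$ wherever $v_i\in\{0,c\}$, hence in at least $N-1$ coordinates, hence everywhere. So $v$ is a vertex.

*The linear program.* Let $w$ be feasible in (5). The matrix with columns $w_vv$ is stochastic, and its output $v$ has probability $w_v\pi^Tv=w_v$. It satisfies (1) because $v\le c\mathbf 1$, and its utility is $\sum_vw_v\mu(v)$.

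Conversely, let $Q\in\mathcal M(\varepsilon)$. Each column of $Q$ is a non-negative multiple of a point of $V$, so splitting gives $Q_j=\sum_va_{vj}v$ with $a_{vj}\ge0$. Put $w_v=\sum_ja_{vj}$. Then $\sum_vw_vv=\sum_jQ_j=\mathbf 1$, so $w$ is feasible, and

$$
U(Q)\le\sum_j\sum_va_{vj}\,\mu(v)=\sum_vw_v\,\mu(v).
$$

The feasible set of (5) is non-empty, as the one-column mechanism $Q=\mathbf 1$ shows. It is compact, since it is closed and its points satisfy $w\ge0$ and $\sum_vw_v=1$. Thus the maximum in (5) is attained and equals $U^*(\varepsilon)$, and every maximizer gives an optimal mechanism.

*Cardinality.* Choose a maximizer $w$ whose support $S$ is as small as possible. Suppose that $\sum_vz_vv=0$ for some non-zero $z$ supported on $S$. Then $w+tz$ is feasible for all small $|t|$, so optimality forces $\sum_vz_v\mu(v)=0$. Replacing $z$ by $-z$ if necessary, assume that $z$ has a negative entry. Increasing $t$ until the first weight in $S$ vanishes gives a maximizer with smaller support, a contradiction. The vectors in $S$ are therefore linearly independent, and $|S|\le N$. ∎

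### C. Proof of Theorem 4

Put $m=N-k$. The assumption on $\varepsilon$ reads $mc<N\le(m+1)c$, so $r=N-mc$ lies in $(0,c]$. Let $v^\circ\in\mathbb R^N$ have $m$ entries equal to $c$, one entry equal to $r$, and all others zero.

The non-zero entries of any $v\in V^*$ consist of some number $m'$ of copies of $c$ and one further entry $r'\in(0,c]$. They sum to $N$, which forces $m'=\lceil N/c\rceil-1=m$ and $r'=r$. Thus $v$ is a permutation of $v^\circ$, and $\mu(v)=\mu(v^\circ)$. The weights in (5) sum to one, so $U^*(\varepsilon)=\mu(v^\circ)$.

Every row and every column of $C$ is a permutation of $v^\circ/N$. Hence $C$ is stochastic with uniform output distribution. Its entries are at most $c/N$, so it satisfies (1). Finally, $U(C)=N\mu(v^\circ/N)=\mu(v^\circ)$. ∎

## References

[1] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016. arXiv:1407.1338.

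[2] L. Grosse, S. Saeidian, and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," arXiv:2310.07381, 2023.

[3] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, 2023. arXiv:2205.04935.

[4] S. Saeidian, C. Pinzón, and C. Palamidessi, "Information leakage envelopes," arXiv:2605.21185, 2026.

[5] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, pp. 265–272, 1953.

[6] Z. Xu and W. Zhao, "Privacy-constrained signals," arXiv:2511.21196, 2025.

[7] S.-H. Nam, H.-Y. Park, and S.-H. Lee, "Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives," arXiv:2605.02319, 2026.

[8] E. Ercan, "Vector balancing in convex order," arXiv:2609.38228, 2026.

[9] S. L. Liu, "Blackwell boundaries," arXiv:2609.35062, 2026.

[10] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

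[11] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, pp. 89–101, 1998.
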